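Claude

*Autonomous unpublished manuscript*

UDC 519.853

# A SHARP POLYLOGARITHMIC BOUND FOR THE CUTTING-PLANE EVALUATION OF THE MOREAU–YOSIDA REGULARIZATION IN FIXED DIMENSION, WITH APPLICATIONS

We study the classical cutting-plane method, with all cuts retained, for evaluating the Moreau–Yosida regularization of a Lipschitz convex function on $R^n$. For every fixed $n\ge2$, its worst-case number of steps for accuracy $\epsilon$ has the exact order $\ln^{n+1}(1/\epsilon)$. The best error therefore decreases faster than any power of the number of steps, but R-linear convergence can fail even in the plane. The same order holds for Kelley's method with lexicographic tie-breaking. We apply the result to an inexact conjugate gradient method, the proximal bundle method and the fully corrective Frank–Wolfe method.

**1. Introduction.** The Moreau–Yosida regularization is a standard tool for minimizing a nonsmooth convex function $F\colon R^n\to R$. For a parameter $\lambda>0$, it replaces $F$ by

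$$f(x)=\min_{z\in R^n}\Phi(z),\qquad \Phi(z)=F(z)+\frac1{2\lambda}\|z-x\|^2. \tag{1.1}$$

The function $f$ has the Lipschitz gradient $(x-p(x))/\lambda$, where $p(x)$ is the minimizer in (1.1), so methods of smooth optimization apply to it. Zhou [20] minimized $f$ by an inexact hybrid HS and PRP conjugate gradient method. Like the Newton-type method of Fukushima and Qi [11], it assumes that for any $x$ and $\epsilon>0$ one can find a point $p^a$ with

$$\Phi(p^a)\le f(x)+\epsilon. \tag{1.2}$$

All the work on $F$ is contained in this assumption. The classical way to meet it [1, 5, 10] is the cutting-plane scheme

$$z_0=x,\qquad z_k=\arg\min_z\Big\{\max_{j<k}\ell_j(z)+\frac1{2\lambda}\|z-x\|^2\Big\}, \tag{1.3}$$

where $\ell_j(z)=F(z_j)+g_j^T(z-z_j)$ and $g_j\in\partial F(z_j)$. The same scheme describes the null steps of the proximal bundle method. With the quadratic term replaced by a compact feasible set, it is the method of Cheney and Goldstein [3] and Kelley [13].

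For a $G$-Lipschitz function, (1.3) achieves (1.2) in $O(\lambda G^2/\epsilon)$ steps [18]; see also [7, 8]. Zhang, Saha and Vishwanathan [19] showed that the order $1/\epsilon$ is attained when the dimension grows with $1/\epsilon$. Linear rates are known under additional structure. They hold for smooth functions [18], and for the dual Frank–Wolfe iteration on a polytope, with a constant depending on the shape of the polytope [15]. Recently, Lin and Zhang [16] obtained linear rates for proximal bundle methods under piecewise smoothness.

For Kelley's method, a packing argument gives the bound $O(\epsilon^{-n})$. An example of Nemirovski ([12], Chapter XV) needs a number of steps that is a power of $1/\epsilon$. An example of Nesterov ([17], Section 3.3) needs at least a constant times $(2/\sqrt3)^{n}\ln(1/\epsilon)$ steps. Both examples use a free choice among the minimizers of the model.

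In fixed dimension, the center of gravity method converges linearly on all Lipschitz convex problems [17]. It is natural to ask whether (1.3) does too, or whether its worst case is a power of $1/\epsilon$. We know of no earlier answer, and we show that neither is true. For fixed $n\ge2$ and $G$-Lipschitz convex functions, the worst-case number of steps of (1.3) is

$$\Theta\Big(\ln^{n+1}\frac{\lambda G^2}{\epsilon}\Big)\qquad(\epsilon\to0), \tag{1.4}$$

with constants depending only on $n$. Moreover, a single function exhibits this order at all accuracies. Kelley's method has the same worst-case order if ties are broken lexicographically. Its known polynomial slowness in fixed dimension is thus caused by the treatment of ties.

The upper bound starts from the fact that an earlier trial point violates one of the few cuts that determine a later one. A fact of this kind underlies Clarkson's algorithm [4]. We combine it with a volume estimate and with the skew set-pair inequality of Frankl [9]. For the lower bound we force the method to run through a counter with $n+1$ digits. The nesting is in the spirit of Klee and Minty [14] and of the example in [6] for Wolfe's algorithm, which concerns a different rule for adding points.

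Section 2 contains the upper bound, which also allows inexact cuts. Section 3 contains the lower bounds, and Section 4 gives the applications.

**2. The algorithm and its convergence rate.** We treat two cases together. In each of them the aim is to minimize $\Phi=F+\psi$ over a set $X$.

- In the *proximal case*, $X=R^n$, $\psi(z)=\|z-x\|^2/(2\lambda)$ and $z_0=x$.
- In *Kelley's case*, $X$ is compact and convex, $\psi=0$ and $z_0\in X$.

A *cut* is an affine minorant of $F$. It is *exact* at $z$ if it equals $F$ at $z$.

***Algorithm* 2.1.**

***Step* 0.** Obtain a cut $\ell_0$ at $z_0$. Put $F_0=\ell_0$ and $k:=1$.

***Step* 1.** Let $z_k$ be the lexicographically least minimizer of $F_{k-1}+\psi$ on $X$. Put $v_k=F_{k-1}(z_k)$.

***Step* 2.** Obtain a cut $\ell_k$ at $z_k$. Put $F_k=\max\{F_{k-1},\ell_k\}$.

***Step* 3.** Increase $k$ by one and return to Step 1.

In the proximal case the minimizer is unique, and exact cuts give (1.3). Define the gap $\Delta_k=F(z_k)-v_k$. Since $F_{k-1}\le F$,

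$$\Phi(z_k)-\min_X\Phi\le\Delta_k. \tag{2.1}$$

Fix a tolerance $\epsilon>0$.

**Assumption 2.1.** (i) *The gradients of all cuts have norm at most $G$, and $\ell_k(z_k)\ge F(z_k)-\epsilon/2$.*

(ii) *The points $z_k$ lie in a ball $Z$ of radius $R>0$.*

In the proximal case, (ii) follows from (i) with $R=\lambda G$, because $(x-z_k)/\lambda\in\partial F_{k-1}(z_k)$.

We first work in an abstract setting. Let $y_j$ be points of a $d$-dimensional normed space, where $j$ runs over a finite interval of integers that contains $0$ and ends at $T$. For $1\le k\le T$, let $M_k$ be an affine function with linear part $M_k'$, and let $\Delta_k\ge\epsilon$ be a number.

**Assumption 2.2.** (i) *$\|y_i-y_j\|\le1$ for $i,j\ge1$, and $|M_k'(h)|\le V\|h\|$ for all $k$ and $h$, where $V\ge\epsilon$.*

(ii) *$M_k(y_j)\le0$ for $j<k$, $M_k(y_k)\ge\Delta_k/2$, and $M_k(y_j)\le\Delta_k$ for all $j$.*

(iii) *For $2\le t\le T+1$, the polytope $C_t=\operatorname{conv}\{y_j: j<t\}$ contains a point at which $M_1,\dots,M_{t-1}$ are all positive.*

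For $1\le s\le T$, define

$$S_s=\big\{j:\ s\le j\le T,\ \ M_k(y_j)\ge-(d-1)\Delta_k\ \text{ for all } s\le k\le j\big\}.$$

**Lemma 2.1.** *Under Assumption 2.2,*

$$|S_s|+1\le Q\log_2(2V/\epsilon),\qquad Q=(8d+2)^d .$$

***Proof.*** Let $U$ be the unit ball. For $k\ge s$, put

$$U_k=\{h\in U:\ |M_i'(h)|\le\Delta_i\ \text{ for } s\le i\le k\}.$$

These symmetric convex bodies decrease with $k$, and each contains $(\epsilon/V)U$.

Take $Q$ consecutive elements of $S_s$, with first element $a$ and last element $b$. If $j<j'$ are two of them, then $M_{j'}'(y_{j'}-y_j)\ge\Delta_{j'}/2$. Hence the $Q$ bodies $y_j+\frac14U_b$ have disjoint interiors.

For each such $j$ and for $s\le k\le a$, both $M_k(y_j)$ and $M_k(y_a)$ lie in $[-(d-1)\Delta_k,\Delta_k]$. Thus $y_j-y_a\in dU_a$, and all $Q$ bodies lie in $y_a+(d+\frac14)U_a$. Comparing volumes gives

$$\operatorname{vol}U_b\le Q^{-1}(4d+1)^d\operatorname{vol}U_a=2^{-d}\operatorname{vol}U_a .$$

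So $S_s$ contains at most $\log_2(V/\epsilon)$ disjoint groups of $Q$ consecutive elements. Therefore $|S_s|\le Q\log_2(V/\epsilon)+Q-1$.

Lemma 2.1 is proved.

**Lemma 2.2.** *Under Assumption 2.2, there are nonempty index sets $B_1,\dots,B_T$, each with at most $d$ elements, such that*

$$S_t\cap B_t=\varnothing,\qquad S_s\cap B_t\ne\varnothing\quad\text{for } s<t. \tag{2.2}$$

***Proof.*** Let $O_t=\{y: M_k(y)>0\text{ for }1\le k<t\}$. This convex set meets $C_t$. It also contains the nonempty set $O_{t+1}$, which is disjoint from $C_t$ because $M_t\le0$ on $C_t$. Hence $O_t$ contains a boundary point $\bar y$ of $C_t$. By Carathéodory's theorem in a supporting hyperplane,

$$\bar y=\sum_{j\in B_t}\pi_jy_j,\qquad \pi_j>0,\quad\sum_{j\in B_t}\pi_j=1,$$

where $|B_t|\le d$ and all elements of $B_t$ are less than $t$. In particular, $S_t\cap B_t=\varnothing$.

Let $s\le k<t$. Since $M_k(y_j)\le0$ for $j<s$,

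$$0<M_k(\bar y)\le\sum_{j\in B_t,\ j\ge s}\pi_jM_k(y_j). \tag{2.3}$$

So $B_t$ has elements that are at least $s$. Among them choose $j$ with the largest weight; this choice does not depend on $k$. Each of the other terms in (2.3) is at most $\pi_j\Delta_k$, and there are at most $d-1$ of them. Thus $M_k(y_j)\ge-(d-1)\Delta_k$ for all $s\le k<t$. Since $j<t$, this gives $j\in S_s$.

Lemma 2.2 is proved.

**Proposition 2.1.** *Under Assumption 2.2,*

$$T\le\big[(8d+2)^d\log_2(2V/\epsilon)\big]^d .$$

***Proof.*** In view of (2.2), this follows from Lemma 2.1 and the set-pair inequality [9]. We include a standard polynomial proof of the form that we need. Put

$$P_s(\tau_1,\dots,\tau_d)=\prod_{i=1}^d\prod_{j\in S_s}(\tau_i-j).$$

Let $\tau^{(t)}\in R^d$ list the elements of $B_t$, with repetitions if necessary. By (2.2), $P_t(\tau^{(t)})\ne0$ and $P_s(\tau^{(t)})=0$ for $s<t$. Hence $P_1,\dots,P_T$ are linearly independent. They have degree at most $q=\max_s|S_s|$ in each variable, so $T\le(q+1)^d$. Lemma 2.1 gives the stated bound.

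Proposition 2.1 is proved.

**Theorem 2.1.** *Consider Algorithm 2.1, in either case, under Assumption 2.1. If $\Delta_k>\epsilon$ for $k=1,\dots,T$, then*

$$T\le\Big[(8n+10)^{n+1}\log_2\Big(2+\frac{8GR}{\epsilon}\Big)\Big]^{n+1}. \tag{2.4}$$

*The same bound holds if $F_0$ is the maximum of any finite nonempty family of cuts with gradients of norm at most $G$.*

***Proof.*** We verify Assumption 2.2 in the space of affine functions on $R^n$, so that $d=n+1$. Index the initial cuts by $j\le0$, and put

$$y_j=\ell_j,\qquad M_k(\ell)=\ell(z_k)-v_k,\qquad V=4GR+\epsilon,\qquad\|h\|=V^{-1}\max_Z|h| .$$

For $i,j\ge1$, the function $\ell_i-\ell_j$ is $2G$-Lipschitz. It is at least $-\epsilon/2$ at $z_i$ and at most $\epsilon/2$ at $z_j$. Hence $|\ell_i-\ell_j|\le V$ on $Z$, and (i) holds. Condition (ii) follows from the definition of $v_k$, the inequality $\ell_j\le F$ and Assumption 2.1(i).

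For (iii), order the points $w=(z,v)\in X\times R$ by the lexicographic order of the vectors $(v+\psi(z),z)$. Then $w_t=(z_t,v_t)$ is the least point satisfying $v\ge F_{t-1}(z)$. Let $1\le k<t\le T+1$. The point $w_t$ satisfies $v\ge F_{k-1}(z)$, and $w_t\ne w_k$ because $\ell_k(z_k)>v_k$. So $w_k$ strictly precedes $w_t$.

Every convex combination $w=\sum_{k=1}^{t-1}\gamma_kw_k$ also strictly precedes $w_t$. Indeed, its value of $v+\psi(z)$ is at most that of $w_t$, by convexity. If the two values are equal, then each $z_k$ with $\gamma_k>0$ is lexicographically less than $z_t$, and so is their combination.

Thus $w$ violates some cut $\ell_j$ with $j<t$, that is, $\sum_k\gamma_kM_k(\ell_j)>0$. This holds for every probability vector $\gamma$. By the minimax theorem for matrix games, some convex combination of these cuts makes $M_1,\dots,M_{t-1}$ all positive. This is (iii), and Proposition 2.1 gives (2.4).

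Theorem 2.1 is proved.

With exact cuts, (2.1) and (2.4) show that the best error after $k$ steps is $O\big(GR\exp(-c_nk^{1/(n+1)})\big)$, where $c_n>0$ depends only on $n$.

**3. Lower bounds and the failure of R-linear convergence.** In this section $n\ge2$ and $m\ge2$. Unless stated otherwise, the constants in $O(\cdot)$ are absolute.

A *word of level $r$* is a sequence $(i_0,\dots,i_r)$ with letters in $\{1,\dots,m\}$. Words of level $n$ are called *full*. The prefixes of a full word $u$ are denoted by $u^0,\dots,u^n$.

**Lemma 3.1.** *There are affine functions $b_w$ on $R^n$, indexed by the words of levels $0,\dots,n$, points $\zeta_u$, indexed by the full words, and a point $x$ with the following properties. Let $u=(i_0,\dots,i_n)$ be any full word.*

(a) *At $\zeta_u$ we have $0>b_{i_0}>b_j$ for $j>i_0$, and $b_{i_0}<0$ also when $i_0=m$. If $i_0>1$, then $b_{i_0-1}$ is positive there and larger than every other function of level $0$.*

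(b) *Let $1\le r\le n$. At $\zeta_u$ we have $b_{u^r}=0$, and all functions of level $r$ other than the $b_{(u^{r-1},j)}$ with $j\le i_r$ are negative. If $i_r>1$, then $b_{(u^{r-1},i_r-1)}$ is positive there and larger than every other function of level $r$.*

(c) *The gradients of $b_{u^0},\dots,b_{u^n}$ positively span $R^n$.*

(d) *At $x$, all functions of positive level are negative, and $b_m$ is positive and larger than every other function of level $0$.*

*The data of each function and of each point are fractions with a common denominator. The numerators and denominators have $O(n^2m)$ bits.*

***Proof.*** Write $z=(\xi_1,\dots,\xi_n)$. We repeatedly use the sequence

$$j\mapsto2^{j}(2^i-2^{j}). \tag{3.1}$$

It is negative for $j>i$, vanishes at $j=i$, and has a strict positive maximum at $j=i-1$.

*The plane.* Put $P=2^{m+1}$ and

$$c_i=4^{i+1}P^2,\qquad\alpha_i=c_i-P^2,\qquad e_{ij}=c_i+P(P-2^j),$$

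$$q_{\alpha,\beta}(z)=\xi_2-(\alpha+\beta)\xi_1+\alpha\beta=(\xi_2-\xi_1^2)+(\xi_1-\alpha)(\xi_1-\beta).$$

The intervals $[c_i-P^2,c_i+P^2]$ are disjoint, and distinct numbers $e_{ij}$ differ by at least $2P$. Define

$$b_i=c_i\,q_{0,2c_i},\qquad b_{ij}=-2^jq_{\alpha_i,e_{ij}},\qquad b_{ijl}=2^l\big(P-2^l-q_{e_{ij},e_{ij}}\big).$$

Let $\zeta_{ijl}$ be the solution of $b_{ij}=b_{ijl}=0$. Its coordinates satisfy

$$\xi_1=e_{ij}-\frac{P-2^l}{e_{ij}-\alpha_i}\in(e_{ij}-1,e_{ij}),\qquad0<\xi_2-\xi_1^2<P. \tag{3.2}$$

At this point,

$$b_{ij'}=P(\xi_1-\alpha_i)\,2^{j'}(2^j-2^{j'}),\qquad b_{ijl'}=2^{l'}(2^l-2^{l'}).$$

If $i'\ne i$, then $\xi_1\notin[\alpha_{i'},e_{i'j'}]$, so $b_{i'j'}<0$. If $(i',j')\ne(i,j)$, then $q_{e_{i'j'},e_{i'j'}}\ge(2P-1)^2>P$, so $b_{i'j'l'}<0$. By (3.1), property (b) holds.

With $\sigma=\xi_2/(4\xi_1)$ we have

$$b_{i'}=2\xi_1\big[\sigma^2-(c_{i'}-\sigma)^2\big].$$

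By (3.2), $c_i/4<\sigma<c_i/3$ at $\zeta_{ijl}$. This gives (a). At $x=(c_{m+1},c_{m+1}^2)$ we have $\sigma=c_m$, and (d) follows in the same way.

The gradients of $b_i,b_{ij},b_{ijl}$ are positive multiples of

$$(-2c_i,\,1),\qquad(\alpha_i+e_{ij},\,-1),\qquad(2e_{ij},\,-1).$$

Since $\alpha_i+e_{ij}<2c_i<2e_{ij}$, property (c) holds.

*Further coordinates.* Suppose that the construction has reached level $r\ge2$ in $R^r$. We use auxiliary affine functions $h_w$, indexed by the words of level $r$, such that

$$h_w(\zeta_w)\ge h_{w'}(\zeta_w)+P\qquad\text{for }w'\ne w. \tag{3.3}$$

For $r=2$, let $h_w$ be the tangent function of $P^5\xi_1^2$ at $\zeta_w$. By (3.2), the first coordinates of distinct points differ by at least $P^{-2}$, so (3.3) holds.

In $R^{r+1}$ keep the old functions and define

$$\zeta_{(w,j)}=\big(\zeta_w,\ h_w(\zeta_w)-2^j\big),\qquad b_{(w,j)}=2^j\big(h_w-\xi_{r+1}-2^j\big),$$

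$$h_{(w,j)}=h_w+P\,2^j\big(h_w-\xi_{r+1}-2^{j-1}\big).$$

At $\zeta_{(w,j)}$ we have $b_{(w,j')}=2^{j'}(2^j-2^{j'})$. For $w'\ne w$, (3.3) gives $h_{w'}-\xi_{r+1}\le2^j-P<0$, so $b_{(w',j')}<0$. Thus (b) holds at the new level. At the same point,

$$h_{(w,j)}-h_{(w',j')}\ge h_w-h_{w'}+\frac P2(2^j-2^{j'})^2,$$

so (3.3) is preserved.

To preserve (d), give all new coordinates of $x$ one integer value of $O(m)$ bits that bounds the numbers $h_w(x)$ of level $2$ from above. By induction, $h_{(w,j)}(x)\le h_w(x)$ and $b_{(w,j)}(x)<0$.

All coefficients and coordinates obtained so far are bounded by some $\Gamma=2^{O(nm)}$. For each function and each point, a common denominator is one of the integers $(e_{ij}-\alpha_i)^2$.

*Property* (c) *for $n>2$.* Add the same linear function $\sum_{r=3}^n\eta^{r-2}\xi_r$ to every function of level $0$. Here $\eta=2^{-Cnm}$, and $C$ is a large absolute integer. Differences between these functions do not change. The values whose signs are asserted in (a) and (d) had modulus at least $1$, so these properties persist.

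The gradients of $b_{u^1},\dots,b_{u^n}$ form a nonsingular block triangular matrix. Hence the system

$$\nabla b_{u^0}+\pi_1\nabla b_{u^1}+\pi_2\nabla b_{u^2}+\sum_{r=3}^n\pi_r\nabla(h_{u^{r-1}}-\xi_r)=0$$

has a unique solution, and it suffices to show that this solution is positive. For $r\ge3$, the $r$th equation gives $|\pi_r-\eta^{r-2}|\le\Gamma\sum_{r'>r}|\pi_{r'}|$. If $\eta\le1/(6\Gamma)$, backward induction yields $|\pi_r-\eta^{r-2}|\le\eta^{r-2}/2$.

The first two equations are those of the planar system, with right-hand sides changed by at most $3\Gamma\eta$. That system has integer data of $O(m)$ bits and a positive solution. So $\pi_1,\pi_2>0$ when $C$ is large. The powers of $\eta$ have $O(n^2m)$ bits.

Lemma 3.1 is proved.

Below, $F$ is the maximum of a list of affine functions, which we call *pieces*. The cut obtained at a point may be any piece that attains the maximum there.

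**Lemma 3.2.** *There is an absolute constant $C_0$ such that the following holds with $\delta_m=2^{-C_0n^4m}$.*

(i) *In the proximal case with $x=0$ and $\lambda=1$, there is a polyhedral function $H$ with $H(0)=0$ whose pieces have gradients of norm at most $1$, and on which Algorithm 2.1 reaches the minimizer $p$ of $H+\psi$ at a step $T\ge m^{n+1}$. Moreover,*

$$H(z_k)-A(z_k)\ge\delta_m\quad\text{for }0\le k<T,\qquad A(z)=H(p)-p^T(z-p). \tag{3.4}$$

(ii) *In Kelley's case, on a cube inscribed in the unit ball, there are a $1$-Lipschitz polyhedral function and a starting point for which the first $m^{n+1}$ points have error at least $\delta_m$. This holds however ties are broken in Step 1.*

***Proof.*** Take the objects of Lemma 3.1. By their bit size and Cramer's rule, there are numbers $1\le W\le K=2^{O(n^3m)}$ with the following properties.

- The points $x$ and $\zeta_u$ lie in $[-W+1,W-1]^n$.
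- We have $\|\nabla b_w\|\le K$ and $|b_w(z)|\le K(1+\nu(z))$, where $\nu(z)=\max\{0,\|z\|_\infty-W\}$.
- All strict inequalities in (a), (b) and (d) hold with margin at least $1/K$.
- For every full word $u$ and every $h\in R^n$,

$$\max_{0\le r\le n}\nabla b_{u^r}^Th\ge\|h\|/K. \tag{3.5}$$

The last property is a bound on the vertices of the simplex $\{h:\nabla b_{u^r}^Th\le1\text{ for all }r\}$.

Put $\Lambda=24K^4$. Let $F$ be the maximum of the following pieces:

- the *floors* $b_i+2K$;
- the *walls* $\Lambda^rb_w$, where $w$ has level $r\ge1$ and its last letter is less than $m$;
- the *guards* $\Lambda^{n+1}b_w$, where $w$ has positive level and last letter $m$, and the guards $\Lambda^{n+1}(\pm\xi_r-W)$, $1\le r\le n$.

All gradients have norm at most $G=K\Lambda^{n+1}$. Start at $z_0=x$. In Kelley's case take $X=[-W,W]^n$, and in the proximal case take $\lambda=2nW^2\Lambda$. In both cases $\psi\ge0$ and $\psi(\zeta_u)\le1/\Lambda$.

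Order the full words lexicographically, and write $\mathbf 1=(1,\dots,1)$. Say that a model is *in state $u$* if it consists of some guards and of exactly those floors and walls that are indexed by prefixes of full words $u'\ge u$. By (d), $F(z_0)>2K$ and $F_0$ is in state $(m,\dots,m)$.

Suppose that the current model $\hat F$ is in state $u=(i_0,\dots,i_n)\ne\mathbf 1$, and let $z$ be the next iterate. Let $r$ be the last position with $i_r>1$. Call the piece indexed by $(i_0,\dots,i_{r-1},i_r-1)$ the *next piece*. Adding it puts the model in the state of the word immediately below $u$, since the longer prefixes of that word index guards.

*Claim.* We have $\hat F(z)<2K<F(z)$, and every piece that attains $F(z)$ is a guard or the next piece.

By (b), all guards and all walls of the model are nonpositive at $\zeta_u$. By (a), it follows that $\hat F(\zeta_u)=b_{i_0}(\zeta_u)+2K$. The minimality of $z$ gives

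$$\hat F(z)\le b_{i_0}(\zeta_u)+2K+1/\Lambda<2K. \tag{3.6}$$

All floors and walls are at most $3K\Lambda^n(1+\nu(z))$ at $z$. If some guard exceeds this number, the claim holds.

Otherwise the guards of the cube give $\nu(z)\le1$. Then $b_w(z)\le6K/\Lambda$ for every word $w$ that indexes a guard. Each prefix of $u$ indexes a guard or a piece of the model. Using (3.6) for the latter, we obtain

$$b_{u^{s}}(z)-b_{u^{s}}(\zeta_u)\le6K/\Lambda\qquad(0\le s\le n).$$

By (3.5),

$$\|z-\zeta_u\|\le6K^2/\Lambda=1/(4K^2). \tag{3.7}$$

Hence $\nu(z)=0$, and the strict inequalities in (a) and (b) hold at $z$ with margin $1/(2K)$.

At each level $s>r$ we have $i_s=1$. The wall indexed by $u^s$ belongs to the model, so it is less than $2K$ at $z$. All other walls of that level are negative there.

If $r=0$, the next piece exceeds $2K$ and all other floors. If $r\ge1$, it exceeds all other walls of level $r$. It is also at least $\Lambda^r/(2K)>3K\Lambda^{r-1}$, so it exceeds $2K$, all floors and all walls of lower level. This proves the claim.

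Thus every step either adds a new guard or moves the state to the preceding word. The state $\mathbf 1$ is reached after finitely many steps. Let $z_T$ be the first iterate computed in this state. Then $T\ge m^{n+1}$ and

$$F(z_k)>2K\ge F(\zeta_{\mathbf 1})+1/K\qquad(0\le k<T). \tag{3.8}$$

Since $\ln(KGW\sqrt n)=O(n^4m)$, rescaling gives (ii).

For (i), let $\check F$ be the maximum of the $n+1$ pieces indexed by the prefixes of $\mathbf 1$. None of them is a guard, so all of them belong to $F_{T-1}$. Their gradients positively span $R^n$ and are therefore affinely independent. So these pieces take a common value at a unique point $p$, and (3.5) gives

$$\check F(z)\ge\check F(p)+\|z-p\|/K\qquad\text{for all }z. \tag{3.9}$$

Since $\check F(p)\le\check F(\zeta_{\mathbf 1})<2K$, the derivation of (3.7) gives $\|p-\zeta_{\mathbf 1}\|\le1/(4K^2)$. All other pieces are then smaller at $p$, so $F(p)=\check F(p)$.

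Also $\|x-p\|/\lambda\le1/(2K)$. By (3.9), the vector $(x-p)/\lambda$ is a subgradient at $p$ of both $F_{T-1}$ and $F$. Hence $z_T=p=p(x)$. From (3.9) and (3.8), for $k<T$,

$$F(z_k)-F(p)-\frac{(x-p)^T(z_k-p)}{\lambda}\ge\frac{F(z_k)-F(p)}2\ge\frac1{2K}.$$

Finally put $H(z)=\big(F(x+\lambda Gz)-F(x)\big)/(\lambda G^2)$. This change of variables transforms the run into the run for $H$ with center $0$ and parameter $1$. Since $\ln(2K\lambda G^2)=O(n^4m)$, we obtain (3.4).

Lemma 3.2 is proved.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, and let $\lambda,G,\epsilon>0$ satisfy*

$$m:=\Big\lfloor\frac c{n^4}\ln\frac{\lambda G^2}{\epsilon}\Big\rfloor\ge2 .$$

*Then there is a $G$-Lipschitz polyhedral convex function on $R^n$ for which none of the first $m^{n+1}$ points of* (1.3) *satisfies* (1.2), *when the cuts are active pieces.*

*With $GR$ in place of $\lambda G^2$, the same lower bound holds for finding an $\epsilon$-minimizer by Kelley's method on a cube inscribed in a ball of radius $R$, from a suitable starting point and with any tie-breaking rule.*

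***Proof.*** In Lemma 3.2(i), the function $A+\psi$ is minimized at $p$, where it equals $\min(H+\psi)$. Hence the error at $z_k$ is at least $H(z_k)-A(z_k)\ge\delta_m$. For $F(z)=\lambda G^2H\big((z-x)/(\lambda G)\big)$, the errors are at least $\lambda G^2\delta_m$. This exceeds $\epsilon$ if $c$ is small enough. The second assertion follows from Lemma 3.2(ii) in the same way.

Theorem 3.1 is proved.

Theorems 2.1 and 3.1 give (1.4). The choice $m=2$ shows that $2^{n+1}$ steps may be needed although $\ln(\lambda G^2/\epsilon)=O(n^4)$.

The function in Theorem 3.1 depends on $\epsilon$. We now remove this dependence.

**Theorem 3.2.** *For every $n\ge2$ there are a $1$-Lipschitz convex function on $R^n$, a choice of its subgradients and a constant $C_n$ such that* (1.3), *with $x=0$ and $\lambda=1$, satisfies*

$$\Phi(z_k)-f(0)\ge\exp\big(-C_n(k+1)^{1/(n+1)}\big)\qquad\text{for all }k\ge0 .$$

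*In particular, neither the best values nor the iterates converge R-linearly.*

***Proof.*** For $j\ge1$, apply Lemma 3.2(i) with $m=3^j$. Denote its function, minimizer and affine minorant by $H_j$, $\tilde p_j$ and $\tilde A_j$. All points of that run lie in the unit ball.

Put $\rho_1=1/4$, $\rho_{j+1}=\delta_{3^j}\rho_j^2/100$, $p_0=0$ and $A_0=0$. Define

$$E_j(z)=A_{j-1}(z)+10\rho_j+\rho_j^2H_j\Big(\frac{z-p_{j-1}}{\rho_j}\Big),$$

$$A_j(z)=A_{j-1}(z)+10\rho_j+\rho_j^2\tilde A_j\Big(\frac{z-p_{j-1}}{\rho_j}\Big),\qquad p_j=p_{j-1}+\rho_j\tilde p_j .$$

Then $\nabla A_j=-p_j$, $A_j\le E_j$ and $A_j(p_j)=E_j(p_j)$. Since $\sum_j\rho_j\le1/2$, all pieces of all $E_j$ are $1$-Lipschitz. The ball $Z_j$ with center $p_{j-1}$ and radius $\rho_j$ lies in $\{\|z\|\le1/2\}$. On the latter set $E_i\le A_{i-1}+11\rho_i$, and so

$$E_i\le A_j+22\rho_{j+1}\qquad(i>j\ge0). \tag{3.10}$$

Thus $F=\sup_jE_j$ is finite, convex and $1$-Lipschitz.

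The functions $A_{j-1}(z)+\|z\|^2/2$ and $\|z-p_{j-1}\|^2/2$ differ by a constant. Hence the method applied to $E_j$ alone, with its first cut at $p_{j-1}$, performs a scaled copy of the run for $H_j$. It stays in $Z_j$ and reaches $p_j$. Call the points before $p_j$ the *points of stage $j$*. By (3.4),

$$E_j\ge A_j+100\rho_{j+1}\qquad\text{at the points of stage }j. \tag{3.11}$$

By (3.10), no later function $E_i$ attains $F$ at these points.

We show by induction that on $Z_j$ the first cut of stage $j$ exceeds every $E_i$ with $i<j$. Let $j\ge2$. Since $p_{j-1}\in Z_{j-1}$, the induction hypothesis gives $E_i(p_{j-1})\le A_{j-1}(p_{j-1})$ for all $i<j$. Hence $E_i\le A_{j-1}(p_{j-1})+\rho_j$ on $Z_j$. The first cut is at least $A_{j-1}(p_{j-1})+9\rho_j$ there, as required.

Consequently the cuts of stage $j$ are exact cuts of $F$. The cuts of earlier stages do not change the model on $Z_j$ and can only raise it elsewhere, so they do not change its proximal minimizer. The method applied to $F$ therefore performs the stages one after another.

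By (3.10) and the preceding induction, $F(p_j)\le A_j(p_j)+22\rho_{j+1}$. Also $p_j$ minimizes $A_j(z)+\|z\|^2/2$. With (3.11), every point $z_k$ of stage $j$ satisfies

$$\Phi(z_k)-f(0)\ge\Phi(z_k)-\Phi(p_j)\ge\rho_{j+1}.$$

The recursion for $\rho_j$ gives $\ln(1/\rho_{j+1})\le C_n'3^j$, where $C_n'$ depends only on $n$. For $j\ge2$, stage $j-1$ has at least $3^{(j-1)(n+1)}$ points. Hence $3^j\le3(k+1)^{1/(n+1)}$, and this also holds for $j=1$. The assertion follows with $C_n=3C_n'$.

Theorem 3.2 is proved.

**4. Applications to convex optimization.** We first return to the inexact conjugate gradient method of [20]. It requires approximations of $f(x)$ and $\nabla f(x)$ with prescribed errors. In this section the dimension is fixed and the cuts are exact.

***Corollary* 4.1.** *Let $F$ be convex and $G$-Lipschitz, and fix $\lambda$. As $\epsilon\to0$, scheme* (1.3) *produces, in $O(\ln^{n+1}(1/\epsilon))$ subgradient evaluations and uniformly in $x$, approximations with*

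$$|f^a-f(x)|\le\epsilon,\qquad\|g^a-\nabla f(x)\|\le\epsilon .$$

***Proof.*** Stop when $\Delta_k\le\min\{\epsilon,\lambda\epsilon^2/2\}$, and put $f^a=\Phi(z_k)$ and $g^a=(x-z_k)/\lambda$. By (2.1) and strong convexity, $\|z_k-p(x)\|^2\le2\lambda\Delta_k$. This gives both estimates, and Theorem 2.1 bounds the number of steps.

Corollary 4.1 is proved.

For example, take the summable tolerances $\epsilon_k=(k+1)^{-2}$ in Algorithm 3.1 of [20]. Each evaluation in its $k$th iteration then costs $O(\ln^{n+1}k)$ subgradients as $k\to\infty$. The dimension-free estimate gives $O(k^4)$.

Next consider the proximal bundle method with fixed parameters $\lambda>0$ and $\beta\in(0,1)$ and with all cuts retained. It performs Steps 1 and 2 of Algorithm 2.1 around a center $x$. If

$$F(x)-F(z_k)\ge\beta\big(F(x)-v_k\big),$$

the center moves to $z_k$. Otherwise the step is a null step. Under quadratic growth, the dimension-free bound is $O(1/\epsilon)$ [7].

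***Corollary* 4.2.** *Let $F$ be convex and $G$-Lipschitz, with minimum $F^*$ and solution set $X^*$. Suppose that $F(z)-F^*\ge\frac\mu2\operatorname{dist}(z,X^*)^2$ on the initial level set, where $\mu>0$. Then this method finds a center with $F(x)-F^*\le\epsilon$ in $O(\ln^{n+2}(1/\epsilon))$ subgradient evaluations as $\epsilon\to0$.*

***Proof.*** Put $\theta=\min\{1,\lambda\mu/2\}$, and let $x^*$ be the solution nearest to $x$. Evaluating $\Phi$ at $x+\theta(x^*-x)$ and using $v_k\le f(x)$, we get

$$F(x)-v_k\ge F(x)-f(x)\ge\frac\theta2\big(F(x)-F^*\big).$$

So each move of the center multiplies the error by at most $1-\beta\theta/2$, and $O(\ln(1/\epsilon))$ moves suffice. While the error exceeds $\epsilon$, every null step has $\Delta_k>(1-\beta)\theta\epsilon/2$. Theorem 2.1, with the inherited cuts as $F_0$, bounds each sequence of consecutive null steps by $O(\ln^{n+1}(1/\epsilon))$.

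Corollary 4.2 is proved.

Finally, let $\varphi\colon R^d\to R$ be convex and differentiable, and let $C\subset R^d$ be compact and convex. Starting from $y_0\in C$, the fully corrective Frank–Wolfe method computes

$$x_k\in\arg\min\big\{\varphi(y):\ y\in\operatorname{conv}\{y_0,\dots,y_{k-1}\}\big\},\qquad y_k\in\arg\min_{y\in C}\nabla\varphi(x_k)^Ty .$$

Its gap $\Delta_k=\nabla\varphi(x_k)^T(x_k-y_k)$ is an upper bound for $\varphi(x_k)-\min_C\varphi$. Put $V=\operatorname{diam}C\cdot\max_C\|\nabla\varphi\|$.

***Corollary* 4.3.** *Let $0<\epsilon\le V$. If $\Delta_k>\epsilon$ for $k=1,\dots,T$, then*

$$T\le\big[(8d+2)^d\log_2(2V/\epsilon)\big]^d .$$

*For $d\ge3$, the exponent $d$ of the logarithm cannot be lowered, even for convex quadratic functions on polytopes.*

***Proof.*** Put $M_k(y)=\nabla\varphi(x_k)^T(x_k-y)$, and divide the Euclidean norm by $\operatorname{diam}C$. Conditions (i) and (ii) of Assumption 2.2 follow from the definitions of $x_k$ and $y_k$. A positive gap implies $\varphi(x_{k+1})<\varphi(x_k)$. Hence $M_k(x_t)\ge\varphi(x_k)-\varphi(x_t)>0$ for $k<t\le T+1$, which is (iii). Proposition 2.1 gives the bound.

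For the lower bound we use the known duality between outer and inner linearization [2]. Take $H(z)=\max_j(g_j^Tz+a_j)$ from Lemma 3.2(i) with $n=d-1$. Put

$$C=\operatorname{conv}\{(g_j,a_j)\},\qquad\varphi(g,a)=\tfrac12\|g\|^2-a,$$

and let $y_0$ be the piece that is active at $0$.

Write $x_k=(g,a)$ and $z=-g$. Optimality of $x_k$ means that $g^Tz+a$ is the value at $z$ of the model formed by $y_0,\dots,y_{k-1}$. So $g=-z$ is a subgradient of this model at $z$, and $z$ is the iterate $z_k$ of (1.3). Since $\nabla\varphi(x_k)=-(z_k,1)$, any piece that is active at $z_k$ may be taken as $y_k$, and the gaps of the two methods coincide.

By (2.1) and (3.4), the first $m^d-1$ gaps are at least $\delta_m$. For fixed $d$, both $V$ and $1/\delta_m$ are at most $2^{O(m)}$. Taking $\epsilon=\delta_m/2$ and letting $m\to\infty$ proves the assertion.

Corollary 4.3 is proved.

**5. Conclusions.** In every fixed dimension $n\ge2$, the full-memory cutting-plane evaluation of the Moreau–Yosida regularization of a Lipschitz convex function takes $\Theta(\ln^{n+1}(1/\epsilon))$ steps in the worst case. The same is true of Kelley's method with lexicographic tie-breaking. The upper bound needs no smoothness or nondegeneracy of $F$, and R-linear convergence of (1.3) can fail for a single function.

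Three questions remain. The constants in our upper and lower bounds are far apart as functions of $n$. We do not know whether the exponent $n+2$ in Corollary 4.2 is sharp. Lemma 2.1 uses the fact that no cut is discarded, so limited-memory variants need a different argument.

1. *Auslender A.* Numerical methods for nondifferentiable convex optimization // Math. Program. Stud. – 1987. – **30**. – P. 102–126.
2. *Bertsekas D. P., Yu H.* A unifying polyhedral approximation framework for convex optimization // SIAM J. Optim. – 2011. – **21**. – P. 333–360.
3. *Cheney E. W., Goldstein A. A.* Newton's method for convex programming and Tchebycheff approximation // Numer. Math. – 1959. – **1**. – P. 253–268.
4. *Clarkson K. L.* Las Vegas algorithms for linear and integer programming when the dimension is small // J. ACM. – 1995. – **42**. – P. 488–499.
5. *Correa R., Lemaréchal C.* Convergence of some algorithms for convex minimization // Math. Program. – 1993. – **62**. – P. 261–275.
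6. *De Loera J. A., Haddock J., Rademacher L.* The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential // SIAM J. Comput. – 2020. – **49**. – P. 138–169.
7. *Díaz M., Grimmer B.* Optimal convergence rates for the proximal bundle method // SIAM J. Optim. – 2023. – **33**. – P. 424–454.
8. *Du Y., Ruszczyński A.* Rate of convergence of the bundle method // J. Optim. Theory and Appl. – 2017. – **173**. – P. 908–922.
9. *Frankl P.* An extremal problem for two families of sets // Eur. J. Combin. – 1982. – **3**. – P. 125–127.
10. *Fukushima M.* A descent algorithm for nonsmooth convex optimization // Math. Program. – 1984. – **30**. – P. 163–175.
11. *Fukushima M., Qi L.* A globally and superlinearly convergent algorithm for nonsmooth convex minimization // SIAM J. Optim. – 1996. – **6**. – P. 1106–1120.
12. *Hiriart-Urruty J.-B., Lemaréchal C.* Convex analysis and minimization algorithms II. – Berlin: Springer, 1993.
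13. *Kelley J. E.* The cutting-plane method for solving convex programs // J. Soc. Indust. Appl. Math. – 1960. – **8**. – P. 703–712.
14. *Klee V., Minty G. J.* How good is the simplex algorithm? // Inequalities III. – New York: Acad. Press, 1972. – P. 159–175.
15. *Lacoste-Julien S., Jaggi M.* On the global linear convergence of Frank–Wolfe optimization variants // Adv. Neural Inform. Process. Syst. – 2015. – **28**.
16. *Lin Z., Zhang Z.* Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration // arXiv:2609.11480. – 2026.
17. *Nesterov Yu.* Introductory lectures on convex optimization. – Boston: Kluwer Acad. Publ., 2004.
18. *Teo C. H., Vishwanathan S. V. N., Smola A., Le Q. V.* Bundle methods for regularized risk minimization // J. Mach. Learn. Res. – 2010. – **11**. – P. 311–365.
19. *Zhang X., Saha A., Vishwanathan S. V. N.* Lower bounds on rate of convergence of cutting plane methods // Adv. Neural Inform. Process. Syst. – 2010. – **23**.
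20. *Zhou W.* A globally and R-linearly convergent hybrid HS and PRP method and its inexact version with applications // Ukr. Mat. Zh. – 2015. – **67**.
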